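# AGM-Style Intention Revision with Bounded Reasoning: Committed Agents Can Match Resolution

Claude

*Autonomous unpublished manuscript*

## Abstract

We study belief-intention databases whose coherence test is incomplete, and whose planner learns only from dead ends of its current intentions. A committed planner never overrides an intention, so intentions are dropped only after a conflict, and then minimally. We show in a representation theorem that, with a suitable preference order on plans, such an agent detects infeasibility with quadratic overhead over general resolution. It needs no restarts and no change to the problem. If the postulate of history independence is replaced by a recency postulate, every operator admits linear overhead on databases that simply store the conflicts they learn. On these databases, every fixed priority order on intentions admits polynomial overhead if the planner may override. Without overriding, fixed priorities can force superpolynomial overhead when the number of actions grows with the instance. For finding a plan, commitment can cost exponential time under every operator, already with three actions.

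## 1 Introduction

Intentions entered AI as a tool for agents that cannot afford to think about everything. According to Bratman [1987], an intention resists reconsideration and filters out the options that conflict with it (see also [Bratman et al., 1988]). Shoham [2009] turned this into an architecture in which a planner works against databases of beliefs and intentions. Icard et al. [2010] and van Zee and Doder [2016] gave AGM-style postulates and representation theorems for these databases, and van Zee et al. [2020] treated iterated revision.

These theories assume that the database recognizes every incoherence at once. They therefore cannot tell us whether their norms suit the bounded agents that motivated them. There is reason for doubt. An agent that tries out intentions and records the conflicts is a clause-learning solver. The standard proofs that such solvers match resolution use *restarts*, which discard all decisions at once [Pipatsrisawat and Darwiche, 2011; Atserias et al., 2011]. The postulates allow only a minimal set of intentions to be dropped, and only after a conflict. We ask how much reasoning power this costs.

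We have three groups of results.

1. For detecting infeasibility, the cost is at most polynomial if the operator is suitable. Preference orders represent resolution refutations (Theorem 1). One postulate on iterated revision makes a single operator suitable for all instances (Theorems 2 and 3).
2. Fixed priorities on intentions match resolution if the planner may override intentions (Theorem 4). Without overriding they do not, when the number of actions may grow (Theorem 5).
3. For finding a plan, commitment can be cheap with two actions, but no operator makes it cheap with three (Theorem 6).

Sections 4, 5 and 6 follow this order. Theorems 2, 4, 5 and 6, and the converse in Theorem 1, concern databases that store a learned conflict without drawing further conclusions from it.

## 2 Preliminaries: The Database Perspective

### 2.1 Beliefs and Intentions

Fix a finite set $\mathsf{Act}$ of actions and time points $0,\dots,n-1$. An *intention* is a pair $(a,t)$ of an action and a time point. A *plan* is a set of intentions with at most one per time point. A time point is *open* in a plan that has no intention there. A plan is *complete* if no time point is open.

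Van Zee and Doder [2016] pair intentions with a *strong*, or intention-independent, belief $\psi$. A complete plan $K=\{(a_0,0),\dots,(a_{n-1},n-1)\}$ is coherent with $\psi$ if some model of $\psi$ satisfies

$$Cohere(K)=\Diamond_0\, pre(a_0,\dots,a_{n-1})_0 .$$

We call a plan *feasible* if it is contained in a complete plan that is coherent with $\psi$.

Any set $S$ of complete plans can be the set of feasible ones. Take for $\psi$ the conjunction of $\neg Cohere(K)$ over the complete $K\notin S$. Each member of $S$ is then witnessed by a one-path model that executes it. We need nothing more about the logic.

### 2.2 Resolution on Plans

Our benchmark is nogood resolution [Mitchell, 2003]. Let $\mathcal N_0$ be a family of nonempty plans that is closed under passing to larger plans.

**Definition 1 (Refutation).** A *refutation* of $\mathcal N_0$ is a sequence of plans $T_1,\dots,T_L=\emptyset$, called *lines*, with the following property. Each $T_j$ has an open time point $t_j$, its *pivot*, such that for every action $a$ the plan $T_j\cup\{(a,t_j)\}$ belongs to $\mathcal N_0$ or contains an earlier line.

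The *length* of the refutation is $L$, its *size* is $\sum_j(|T_j|+1)$, and its *width* is $\max_j|T_j|$.

With two actions, plans are partial truth assignments. If $\mathcal N_0$ consists of those that falsify a clause of a CNF, Definition 1 is general resolution with weakening.

## 3 The Bounded Belief-Intention Database

**Definition 2 (Bounded Database).** A *bounded database* is a pair $(\mathcal N,I)$. Here $\mathcal N$ is a family of infeasible plans, called *rejected*, that is closed under passing to larger plans. A set of intentions is *tenable* if it is a plan and is not rejected. The set $I$ of current intentions must be tenable.

The family $\mathcal N$ represents the incoherences that the database can detect. It may be generated by a list of forbidden plans, called *nogoods*, or given by any sound monotone test. We write $(\mathcal N_0,I_0)$ for the initial state. The set $I_0$ is arbitrary, so the agent may inherit commitments.

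An open time point $t$ is a *dead end* of a plan $J$ if $J\cup\{(a,t)\}$ is rejected for every $a$. A plan with a dead end is infeasible.

**Definition 3 (Run).** In each step, the planner does one of two things.

- It *submits* an intention $i$. This leaves $\mathcal N$ unchanged.
- It *reports* a set $J\subseteq I$ that has a dead end at a time point open in $I$. Then $\mathcal N$ grows to contain $J$.

After the step, a revision operator chooses the new intentions. The run *succeeds*, and stops, when $\emptyset$ is rejected. The database is *plain* if a report of $J$ adds to $\mathcal N$ only the plans containing $J$.

A database that applies unit propagation to its learned nogoods is an example that need not be plain.

**Definition 4 (Commitment).** A planner is *committed* if it submits $i$ only when $I\cup\{i\}$ is tenable. Such a submission *adopts* $i$ if $i\notin I$, and *reaffirms* $i$ otherwise. Any other submission *overrides*.

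**Example 1 (Running Example).** On each of days 0, 1 and 2, an agent travels or stays home. It cannot afford to travel on both day 0 and day 2, and it must travel on day 1 or day 2. If these are its two nogoods, then $I=\{(travel,0),(home,1)\}$ is tenable but infeasible. Day 2 is a dead end, so the planner may report $I$.

We count the steps of a run, and not the planner's private computation. Theorems 1, 2 and 4 assert that short runs exist, as is usual when a solver is compared with a proof system. Theorem 3 gives an algorithm that finds them.

## 4 Belief and Intention Revision

### Postulates

A report is a consequence of $\psi$, so the belief postulates (P1)–(P6) of van Zee and Doder leave $\psi$ unchanged up to equivalence. We keep their intention postulates, with tenability in place of coherence. Let a step lead from $(\mathcal N,I)$ to $(\mathcal N',I')$. Tenability refers to $\mathcal N'$, and for a report we read $\{i\}$ as $\emptyset$.

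- **(P7)** $I'$ is tenable.
- **(P8)** If $\{i\}$ is tenable, then $\{i\}\subseteq I'$.
- **(P9)** If $I\cup\{i\}$ is tenable, then $I\cup\{i\}\subseteq I'$.
- **(P10)** $I'\subseteq I\cup\{i\}$.
- **(P11)** $I'$ depends only on $I$, $i$ and $\mathcal N'$.
- **(P12)** No $I''$ with $I'\subsetneq I''\subseteq I\cup\{i\}$ is tenable.

By an *operator* we mean any rule satisfying (P7)–(P10) and (P12). We say explicitly when (P11) holds too.

**Lemma 1.** For every operator the following hold.

1. A committed submission drops nothing.
2. A report that does not end the run drops at least one intention. In a plain database it drops exactly one, which belongs to the reported set.
3. The number of reports is at most $|I_0|+1$ plus the number of submissions of intentions not currently held.
4. In a plain database, the reports of a successful run form a refutation of $\mathcal N_0$.

*Proof.* Item 1 is (P9). A report of $J$ makes $I$ rejected. In a plain database, the tenable subsets of $I$ are then exactly those not containing $J$. So item 2 follows from (P7), (P10) and (P12), and item 3 follows by counting. For item 4, a rejected plan belongs to $\mathcal N_0$ or contains an earlier report. ∎

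### Representation Theorem

A *preference order* is a linear order on plans in which each plan is better than its proper subsets. It determines an agent as follows.

- The operator chooses the best tenable subset of $I\cup\{i\}$, among those containing $i$ if $\{i\}$ is tenable. It satisfies all of (P7)–(P12).
- If $I$ has a dead end, the planner makes some report. Otherwise it adopts the intention that gives the best tenable plan, stopping if $I$ is complete.

We call this the *myopic agent* of the order. It is committed, it never ignores a dead end, and an adversary may choose its reports.

**Theorem 1 (Representation Theorem).** If $\mathcal N_0$ has a refutation of length $L$, there is a preference order whose myopic agent succeeds within $2L^2+|I_0|$ steps. This holds for every $I_0$, every choice of reports, and every database, plain or not.

Conversely, if any agent succeeds in $s$ steps on a plain database, then $\mathcal N_0$ has a refutation of length at most $s$.

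*Proof.* The converse is Lemma 1(4).

Let the *rank* of a plan be the least $j$ such that it contains $T_j$. The rank exists because $T_L=\emptyset$. Prefer plans of lower rank, then larger plans, and break remaining ties in a fixed way. This is a preference order.

Suppose $I$ has rank $j$. A tenable plan that contains $T_j$ and an intention at $t_j$ contains an earlier line. Hence $t_j$ is open in $I$, and $I$ is not complete.

If $I$ has no dead end, some $I\cup\{(a,t_j)\}$ is tenable, and it has rank less than $j$. So the agent's adoption lowers the rank.

If $I$ has a dead end, the agent reports. If $T_j$ is still tenable afterwards, the best tenable subset of $I$ again has rank $j$. Otherwise $T_j$ has just become rejected, and we say that a phase ends.

Each line becomes rejected at most once, so there are at most $L$ phases. Within a phase the rank never rises, so there are at most $L-1$ adoptions. By Lemma 1(3), the run has at most $2L(L-1)+|I_0|+1$ steps. It can stop only by succeeding. ∎

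The agent cannot choose which line it learns next, since its old intentions may block any particular one. The proof works because *every* action at the pivot leads to an earlier line.

**Corollary 1.** Consider a SAT solver that starts from the empty assignment and never assigns a value that falsifies a stored clause. Whenever both values of an unassigned variable are blocked, it learns the resolvent of two blocking clauses and unassigns a single variable of that resolvent. Suppose the input has a resolution refutation with $L$ resolvents. Then suitable choices of what to assign and unassign derive the empty clause within $L^2$ conflicts, however the conflicts and blocking clauses are chosen.

*Proof.* Apply Theorem 1 to a plain database with two actions, using the resolvents as reports. There are at most $L(L-1)+1$ of them. ∎

### Iterated Revision

The order in Theorem 1 depends on the instance. To obtain one operator for all instances, we replace (P11) by an iterated form of (P8).

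- **(P13)** Let $R$ be the set of the last $k$ submitted intentions, for any $k$. If $R\subseteq I\cup\{i\}$ and $R$ is tenable, then $R\subseteq I'$.

One operator satisfying (P13) scans $I\cup\{i\}$ from the most recently submitted intention to the least recent, with those never submitted last. It keeps each intention that is tenable together with those already kept. This is an analogue of lexicographic belief revision [Nayak, 1994].

**Example 2 (Continued).** If the planner reaffirms $(travel,0)$ before reporting $I$, then (P13) makes the database drop $(home,1)$. Reaffirming $(home,1)$ has the opposite effect. So (P13) is incompatible with (P11).

**Theorem 2 (Linear Overhead).** Let the database be plain and let the operator satisfy (P13). If $\mathcal N_0$ has a refutation of size $\sigma$, a committed planner can succeed from any $I_0$ within $2(|\mathsf{Act}|+2)\sigma+|I_0|+1$ steps.

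*Proof.* Delete every line that contains an earlier line. The result is still a refutation.

We define a procedure $\mathrm{Derive}(T,p)$ for a line $T\subseteq I$ with pivot $t$ and an intention $p\in T$. It ends with $T$ rejected and $I=T\setminus\{p\}$. The first call has $T=\emptyset$ and no $p$.

1. Submit the members of $T$.
2. While $I\ne T$ and $t$ is a dead end of $I$, report $I$.
3. If $I=T$ and $t$ is a dead end, reaffirm $T\setminus\{p\}$, report $T$, and return.
4. Otherwise some $(a,t)$ is held or can be adopted. Adopt it if necessary. The plan $T\cup\{(a,t)\}$ is tenable, so it contains an earlier line $T'$. Since $T'\not\subseteq T$, we have $(a,t)\in T'$. Call $\mathrm{Derive}(T',(a,t))$, and go back to step 1.

The line $T$ stays tenable until it is reported in step 3. Indeed, step 2 reports only proper supersets of $T$. Every report made during a recursive call contains a line earlier than $T$, so it is not a subset of $T$.

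By (P13), step 2 therefore preserves $T\subseteq I$, and step 3 leaves exactly $T\setminus\{p\}$. After a recursive call we have $I=T'\setminus\{(a,t)\}\subseteq T$. So the submissions in step 1 are always committed.

Each line is called at most once. It is tenable when called and rejected on return, and nested calls concern earlier lines. Each recursive call from $T$ rejects a new plan $T\cup\{(a,t)\}$, so there are at most $|\mathsf{Act}|$ of them. The call for $T$ thus makes at most $(|\mathsf{Act}|+2)(|T|+1)$ submissions of its own. Lemma 1(3) bounds the reports. ∎

The planner need not be given a refutation, or even the beliefs. Call it *blind* if it sees only $I$ and which sets $I\cup\{i\}$ are tenable.

**Theorem 3 (Blind Planning).** Let $\mathcal F$ be a family of plans containing $\emptyset$. There is a deterministic, blind, committed planner with the following guarantee for every database, every $I_0$ and every operator satisfying (P13). Within $O(|\mathsf{Act}|\,n^2|\mathcal F|^2)$ steps, it either succeeds or correctly announces that $\mathcal N_0$ has no refutation with all lines in $\mathcal F$. Its own computation is polynomial in $n$, $|\mathsf{Act}|$ and $|\mathcal F|$.

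In particular, for $k\ge1$, instances with a refutation of width $k$ are refuted within $(2n|\mathsf{Act}|)^{O(k)}$ steps.

*Proof.* The planner *marks* certain plans that it has seen inside $I$. No marked plan belongs to $\mathcal N_0$. A *conjecture* is a sequence of distinct members of $\mathcal F$ satisfying Definition 1, with "is unmarked" in place of "belongs to $\mathcal N_0$".

A refutation within $\mathcal F$ yields a conjecture, whatever has been marked. A conjecture can be found in polynomial time, if one exists, by repeatedly appending any member of $\mathcal F$ that qualifies as a next line.

In each round the planner computes a conjecture, and makes its announcement if there is none. Otherwise it starts at the line $T=\emptyset$ and repeats the following, where $t$ is the pivot of $T$.

1. Reaffirm $T$. While $T\subseteq I$ and $t$ is a dead end of $I$, report $I$.
2. If $T\not\subseteq I$, end the round. By (P13), $T$ has just become rejected.
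3. Otherwise some $(a,t)$ is held or can be adopted. Adopt it if necessary. If $T\cup\{(a,t)\}$ is unmarked, mark it and end the round.
4. Otherwise $T\cup\{(a,t)\}$ contains an earlier line. Continue with that line.

Every round rejects a new member of $\mathcal F$ or marks a new extension of one by a single intention. So there are at most $|\mathcal F|(1+n|\mathsf{Act}|)$ rounds. Each visits at most $|\mathcal F|$ lines and makes at most $n$ submissions per line. Lemma 1(3) bounds the reports. ∎

## 5 Revision by Fixed Priorities

A familiar way to satisfy (P11) is to rank single intentions, as in prioritized base revision [Nebel, 1991]. A *priority operator* has a fixed linear order on intentions. It keeps $i$ if $\{i\}$ is tenable. It then scans $I$ from highest to lowest priority, keeping each intention that is tenable with those already kept.

For these operators, it matters whether the planner uses the right to override that (P8) gives it.

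**Theorem 4 (Priorities with Overriding).** Let the database be plain, with any priority operator. If $\mathcal N_0$ has a refutation of length $L$, a planner that may override can succeed from any $I_0$ within $O(|\mathsf{Act}|\,n^2L)$ steps.

*Proof.* If $\emptyset$ has a dead end, report it. Otherwise let $low(t)$ be the lowest-priority intention at $t$ that is initially tenable on its own. Renumber the time points so that $low(0),low(1),\dots$ have decreasing priority. Every report below, except the last, contains an intention at time 0. So $\{low(t)\}$ stays tenable for $t\geq 1$.

A *stub* of length $k$, where $1\le k<n$, is a tenable plan on the time points $0,\dots,k-1$ for which $k$ is a dead end. No complete plan is tenable, since the earliest line in a tenable plan has an open pivot. So filling the time points in order gives a stub.

*Resetting.* From any state, we can reach $I=H$ for a stub $H$ of length $k$ in $O(n)$ steps.

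First submit $low(t)$ for every $t\ge k$, and then submit the members of $H$. Now $I\subseteq H\cup\{low(t):t\ge k\}$. Submit the members of $H$ once more. They are jointly tenable and outrank every other held intention, so none is dropped in this pass. Thus $H\subseteq I$, and $k$ is a dead end of $I$.

Now report $I$ until $I=H$. Each report drops the lowest intention, which is outside $H$, and leaves $H$ tenable.

*Shortening.* Let $H^-$ be $H$ without its intention at time $k-1$. Consider each plan $K=H^-\cup\{(b,k-1)\}$ other than $H$. Go in order through the lines $T$ for which $K\cup T$ is a plan. If $K\cup T$ is tenable, reset to $H$, submit $(b,k-1)$, and adopt the rest of $T$. This gives $I=K\cup T$.

By induction, $K\cup T'$ is rejected for each earlier line $T'$ compatible with $K$. Hence every plan containing $I$ and an intention at the pivot of $T$ is rejected. That pivot is therefore a dead end of $I$, and we report $I$. After the last line, $K$ is rejected.

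These reports contain $(b,k-1)$, so $H$ remains a stub. When all $K$ have been treated, reset once more and report $H$. Now $H^-$ is tenable and has the dead end $k-1$. If $k>1$, it is a shorter stub. If $k=1$, report $\emptyset$.

There are fewer than $n$ shortenings, each of $O(|\mathsf{Act}|\,nL)$ steps. ∎

**Theorem 5 (Priorities with Commitment).** For every sufficiently large $k$ there are $n$ and $\mathsf{Act}$, with $n,|\mathsf{Act}|\le 2^{O(k)}$, for which the following holds. For every priority operator there is a family $\mathcal N_0$, generated by nogoods of at most three intentions, such that:

1. $\mathcal N_0$ has a refutation of width 2 and length $2^{O(k)}$.
2. On a plain database, every committed planner needs $2^{\Omega(k^2)}$ steps to succeed, from any $I_0$.

*Proof.* Put $q=2^k$, $s=k+2$ and $\Lambda=s\,2^{k+2}$. Let $n=s+(\Lambda+1)q$ and $|\mathsf{Act}|=nq$.

*The instance.* Scan the intentions from the highest priority down until some time point has occurred $q$ times. These $q$ intentions form its *block*. Discard that time point and all scanned intentions, and repeat. Each remaining time point loses fewer than $q$ actions per round, so every time point gets a block. Each block entirely outranks the later ones. Make every intention outside the blocks a nogood, and name the actions in each block by the elements of $\mathbb Z_q$.

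Call the time points of the first $s$ blocks the *selectors* $y_1,\dots,y_s$. Name the others as *nodes* $\langle\ell,v\rangle$, with *layer* $0\le\ell\le\Lambda$ and $v\in\mathbb Z_q$. An even action switches a node *on*, and an odd action switches it *off*. The selector of layer $\ell$ is the $y_j$ with $j\equiv\ell \pmod s$. The remaining nogoods forbid the following.

- The *root* $\langle\Lambda,0\rangle$ is off.
- A node of layer 0 is on.
- A node $\langle\ell,v\rangle$ is on, the selector of layer $\ell$ has value $b$, and $\langle\ell-1,v+b\rangle$ is off.

For item 1, work upwards from layer 1. Let $e$ be an intention that switches on $\langle\ell,v\rangle$, and let $y$ be the selector of that layer. Derive each $\{e,(b,y)\}$ with pivot $\langle\ell-1,v+b\rangle$, and then $\{e\}$ with pivot $y$. Finally derive $\emptyset$, with the root as pivot.

*Removing large reports.* Put $f=k(k+1)$ and $r=2f+2$. Suppose a committed run succeeds with fewer than $(q/r)^{k+1}=2^{\Omega(k^2)}$ reports.

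Independently and uniformly at random, *allow* $r$ block values at each selector, and one even and one odd block value at each node. A plan with more than $k$ intentions is wholly allowed with probability at most $(r/q)^{k+1}$. We can therefore fix the allowed values so that every wholly allowed report has at most $k$ intentions.

*Safe plans.* Let $J$ be an allowed plan with at most $k+1$ intentions. Its *sources* are the root and the nodes that it switches on. Its *height* is the lowest layer of a source.

The *trail* of a source starts there. It moves from $\langle\ell,v\rangle$ to $\langle\ell-1,v+b\rangle$ as long as $\ell\ge1$ and $J$ gives a value $b$ to the selector of layer $\ell$. Some selector is open in $J$, so a trail uses each selector at most once.

Call $J$ *safe* if no trail meets a node that $J$ switches off. Subsets of a safe plan are safe and have at least its height. A safe plan of positive height is not in $\mathcal N_0$.

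A safe plan with at most $k$ intentions can be extended safely at any open time point:

- At a node, switch it on if it lies on a trail, and off otherwise.
- At a selector, each pair of a source and an off node excludes at most one value $b$. This is because the nodes added to the trail have the form $\langle\ell,c_\ell+b\rangle$, with $c_\ell$ independent of $b$. So at most $f$ values are excluded. The remaining allowed values, at least $f+2$ of them, are the *candidates*.

*The walk.* We walk backwards through the run, starting at the final report $\emptyset$. At a safe report $J$, choose a safe extension $J\cup\{e\}$ at the dead end used for that report. If the extension is in $\mathcal N_0$, stop. Otherwise it contains an earlier report, to which we move. That report is safe and has at most $k$ intentions. The walk must stop, because the run is finite.

We add one rule. Suppose the dead end is $y_{j+1}$, and $J$ contains an assignment $\pi$ to all of $y_1,\dots,y_j$. Call $b$ *used* if the database held $\pi\cup\{(b,y_{j+1})\}$ at some time before the report of $J$. We choose an unused candidate if there is one. Otherwise we choose the candidate that was held first together with $\pi$.

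**Claim.** Along consecutive reports of the walk that all contain $\pi$, the selector $y_{j+1}$ passes from open to assigned at most once.

To prove this, observe that any assignment $\rho$ to an initial segment of the selectors is held during at most one interval of the run. Indeed, committed submissions drop nothing, and a report drops the lowest member of the reported set. If that member lies in $\rho\subseteq I$, the reported set is contained in $\rho$. Then $\rho$ stays rejected.

Suppose the walk passes from $J$, where $y_{j+1}$ is open, to $J'\supseteq\pi\cup\{(b,y_{j+1})\}$. Then $b$ was used, so it was the candidate held first. The intervals for different values are disjoint. So when $J'$ was reported, the only allowed values that had been held with $\pi$ were $b$ and at most $f$ non-candidates. The rest of the walk lies earlier in the run, so from then on one of the $f+2$ or more candidates is always unused. An earlier report cannot contain $\pi$ together with an unused value. This proves the claim.

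*Counting.* Call a stretch of the walk *stalled* if some selector is open throughout it. Let $p_j$ be the largest number of stalled stretches needed to partition a stretch whose reports share an assignment to $y_1,\dots,y_j$.

Reports on the walk have at most $k$ intentions, so $p_{k+1}=0$. For $j\le k$, a selector must be open between two different values. So the claim splits such a stretch into at most two parts where $y_{j+1}$ has a constant value and at most two where it is open. Hence $p_j\le2p_{j+1}+2$, and the whole walk splits into at most $2^{k+2}-2$ stalled stretches.

Suppose a stalled stretch begins at height $h\ge s$. Its open selector belongs to some layer $\ell$ with $h-s<\ell\le h$. No trail passes below $\ell$, and new sources lie on trails. So all reports in the stretch, and their chosen extensions, have height at least $\ell$.

Each stalled stretch therefore costs less than $s$ in height. The walk starts at height $\Lambda=s\,2^{k+2}$, so its last extension is safe and has positive height. That extension is not in $\mathcal N_0$, a contradiction. ∎

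## 6 Finding a Plan

Suppose now that a feasible complete plan $Z$ exists. With any operator, a planner that may override reaches $Z$ in $2n$ steps by submitting its members twice. The first pass removes all other intentions, and (P9) governs the second. A committed planner has to work its way out of its inherited intentions.

**Theorem 6 (Two and Three Actions).** Let the database be plain, and let a feasible complete plan exist.

1. With two actions and any operator satisfying (P13), a committed planner can reach a tenable complete plan from any $I_0$ in $O(n^3)$ steps.
2. With three actions there are, for infinitely many $n$, a polynomial-size list of nogoods and a set $I_0$ for which this takes $2^{\Omega(\sqrt n)}$ steps, for every committed planner and every operator.

*Proof.* For item 1, fix a feasible complete $Z$ and proceed in rounds. Fill open time points one at a time. Adopt the intention of $Z$ if possible. Otherwise adopt the other intention, if possible, and call it *forced*. We either complete a plan or meet a dead end.

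While $I$ contains an intention forced in this round, let $e$ be the latest one. Reaffirm $I\setminus\{e\}$ and report $I$, so that $e$ is dropped. The time point of $e$ is now a dead end. The report blocks $e$, and the intentions that blocked the other action are still held.

When no forced intention remains, $I$ still has a dead end, so it contains an intention outside $Z$. Drop that one in the same way. The round takes $O(n^2)$ steps and reduces $|I\setminus Z|$, which proves item 1.

For item 2, let $\mathsf{Act}=\{0,1,*\}$. Let the time points be the variables of the pigeonhole formula with $m+1$ pigeons and $m$ holes. The nogoods are the minimal assignments falsifying its clauses, and all pairs $\{(*,t),(b,t')\}$ with $t\ne t'$ and $b\in\{0,1\}$. The only tenable complete plan uses $*$ everywhere. Let $I_0$ consist of one intention with action 0.

A committed planner cannot adopt $*$ until $I$ has become empty. By Lemma 1(2), this requires the report of a singleton. The reports up to that point give a resolution derivation of a unit clause from the pigeonhole formula. Match one pigeon to one hole so as to falsify that clause. This restricts the derivation to a refutation of the formula with $m-1$ holes, which has length $2^{\Omega(m)}$ [Haken, 1985]. ∎

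## 7 Related Work

Icard et al. [2010], Grant et al. [2010] and van Zee et al. [2020] characterize rational changes of intention, but do not compare the reasoning these changes permit with a proof system. Kinny and Georgeff [1991] study the value of commitment experimentally, in a changing environment. In our setting the environment is fixed, and the cost comes from incomplete reasoning.

Dynamic backtracking [Ginsberg, 1993] and decision repair [Jussien and Lhomme, 2002] retract a single culprit of a conflict. Graph backtracking [Coutelier et al., 2026] brings selective retraction to clause-learning SAT solvers. Mitchell [2003] uses nogood resolution to bound the power of backtracking algorithms. Theorem 1 shows that single retractions attain this bound, if nogoods are kept and the culprit is suitably chosen.

Pipatsrisawat and Darwiche [2011] simulate resolution with restarts. Atserias et al. [2011] use restarts and random decisions to handle bounded width, and Theorem 3 is a counterpart without restarts. The restart-free simulations of Hertel et al. [2008], Buss et al. [2008] and Beame and Sabharwal [2014] first modify the formula. We know of no earlier simulation on unmodified formulas that retracts only one variable per conflict. Corollary 1 does not concern standard solvers, which retract in stack order. For those, see Bonet et al. [2014] and Li et al. [2020].

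Several of our tools are borrowed. Walking down a refutation is the Prover–Adversary game of Pudlák [2000], and what we add is that the Prover can postpone forgetting until a conflict occurs. Reusing a contradiction to clear assignments, as in Theorem 4, resembles the auxiliary gadgets of the restart-free simulations just cited. Theorem 3 uses optimism under uncertainty [Brafman and Tennenholtz, 2002]. Theorem 5 uses random restrictions [Beame and Pitassi, 1996] and a pebbling-style formula [Ben-Sasson and Wigderson, 2001]. It is related to the separation of ordered from general resolution [Bonet et al., 2000], but our planner may adopt intentions in any order.

## 8 Conclusion

We have shown that coherence, minimal change and commitment together leave a bounded agent the full power of resolution, provided its selection function is suitable. The postulates leave that function open, and the choice matters. A preference order on plans can be fitted to each instance, recency works for all instances, and fixed priorities on single intentions can fail unless the planner overrides.

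Our nogoods mention only actions, and the strong beliefs stay fixed during a run. Within this model, we leave three questions open. Does overriding suffice for *every* operator satisfying (P7)–(P12)? Can one preference order serve committed planners on all instances? And does the separation of Theorem 5 hold with a fixed number of actions?
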